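# Microbial correlation from read counts: a sharp threshold for trading sequencing depth against metabolites

Claude

*Autonomous unpublished manuscript*

## Abstract

Microbial correlation measures how strongly two metabolites are driven by the same gut microbes after adjustment for confounders. It is defined through log-ratios of abundances, which are never observed: sequencing returns counts, and many of them are zero. We determine when it can be learned from counts without a parametric model for the abundances or the errors. With $p$ taxa, $2\le m\le p-1$ metabolites, $n$ subjects and $(\log n)^a$ reads per subject, the minimax risk has an all-or-nothing transition for almost every matrix of microbial effects. Below $a=1-m/(p-1)$ it decays more slowly than every power of $n$. Above this value it is $n^{-1/2+o(1)}$, both for the microbial correlation and for the entire covariance matrix of the log-ratios. In particular, two metabolites with independent errors give a nearly parametric rate when the expected counts are bounded and zeros never disappear. One metabolite does not give a polynomial rate for the covariance matrix, even when the microbial effects are known. Neither do metabolites with dependent errors, nor an external cohort of polynomial size.

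## 1 Introduction

Gut microbes act on their host largely through metabolites, and paired microbiome-metabolome studies (PM2S) measure both in the same subjects. Shi, Cheng and Wang (2025) introduced microbial correlation for such studies. It is the correlation between the microbial components of two metabolites in a partially linear model (Robinson, 1988). Their plug-in estimator has error $o_p(n^{-1/4})$, and they trace the slow rate to the covariance matrix $\Phi$ of the confounder-adjusted log-ratios. They recover the parametric rate by learning $\Phi$ from a large external cohort without metabolomic data.

Their theory treats the log-ratios as observed, and their data show how demanding this is. More than 90% of the species-level entries were zero, and the 12 families finally analyzed were only required to appear in 20% of the subjects. The handling of zeros is a long-standing difficulty in log-ratio analysis (Aitchison, 1982; Tang et al., 2026). More subjects do not remove it. With $D$ reads per subject, the counts determine only the moments of the composition up to order $D$, and a logarithm is not a polynomial.

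Our main contribution is to show that the metabolites supply the information missing from the counts, and to find how much sequencing they replace.

1. For $2\le m<p-1$, the worst-case ambiguity in the microbial correlation at depth $D$ is $\exp\{-D^{(p-1)/(p-1-m)+o(1)}\}$. When the microbial effects have rank $p-1$, two reads per subject identify the whole abundance distribution (Theorem 1).
2. The minimax exponent jumps from $0$ to $1/2$ at depth $(\log n)^{1-m/(p-1)}$, with nonparametric confounding and unknown error laws (Theorem 2).
3. Below logarithmic depth, a polynomial rate requires a second metabolite, and it is lost if the errors may be dependent (Theorem 3).

The first statement in item 1, and item 2, hold for almost every matrix of effects. At low depth the roles of the two cohorts are thus reversed: the paired study determines $\Phi$ at a nearly parametric rate, while a far larger external cohort cannot.

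Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $e_j$ is a coordinate vector, $\mathrm i=\sqrt{-1}$, and $\widehat F$ is the characteristic function of a law $F$. A prime marks a second parameter value. The letters $C$ and $\alpha$ denote large and small positive constants that may change between lines. All dimensions are fixed. Proofs are in the supplement.

## 2 Methodology

### 2.1 Partially linear model for read counts

Put $r=p-1$. For each subject, let $x\in\mathbb R^r$ be the additive log-ratios of the true composition, $z\in[0,1]^q$ the confounders and $y\in\mathbb R^m$ the metabolites. We assume
$$y=f(z)+Bx+\epsilon ,\tag{1}$$
and write $\beta^\top,\gamma^\top$ for the first two rows of $B$. The microbial correlation of the first two metabolites is
$$R=\frac{\beta^\top\Phi\gamma}{\sqrt{\beta^\top\Phi\beta}\sqrt{\gamma^\top\Phi\gamma}},\qquad \Phi=\mathbb E\{\mathrm{Cov}(x\mid z)\}.\tag{2}$$
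It does not depend on the choice of log-ratio coordinates.

In place of $x$ we observe $D$ reads. Given $(x,z,\epsilon)$, the counts of the first $r$ taxa have the multinomial law
$$P(c\mid x)=\binom Dc e^{c^\top x}Z(x)^{-D},\qquad Z(x)=1+\sum_{j=1}^re^{x_j},\tag{3}$$
on $\mathcal C=\{c\in\mathbb Z_{\ge0}^r:\|c\|_1\le D\}$. The data are $n$ independent copies of $(c,y,z)$ and $N$ external copies of $(c,z)$. We allow any $N\ge0$ bounded by a fixed power of $n$. Fix a constant $A\ge4r$.

**Condition 1.** $\|B\|\le A$, $\|x\|\le A$, and $\mathrm{Cov}(x\mid z)\succeq A^{-1}I$ for all $z$.

**Condition 2.** The errors $\epsilon_1,\dots,\epsilon_m$ are mutually independent and independent of $(x,z)$. They have mean zero and variance at most $A$.

**Condition 3.** The density of $z$ lies between $A^{-1}$ and $A$. For some $s>q/2$, the coordinates of $f$ and all functions $z\mapsto\mathbb E\{g(x)\mid z\}$ with $|g|\le1$ have Hölder-$s$ norm at most $A$.

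Condition 1 makes every zero a sampling zero and leaves the shape of the abundance distribution free. Condition 2 is the error assumption of Shi, Cheng and Wang (2025). The bound $s>q/2$ parallels their requirement on the order of the kernel.

For $2\le m\le r$, let $\Pi$ be the orthogonal projection onto $\ker B$. We call $B$ *generic* if it has rank $m$, $\beta^\top\gamma\ne0$, and for each $\delta>0$ there is $\alpha>0$ such that, for all nonzero $k\in\mathbb Z^r$,
$$\|Bk\|\ge\alpha\|k\|^{-\frac{r-m}{m}-\delta},\qquad \min(|\beta^\top k|,|\gamma^\top k|)\ge\alpha\|k\|^{-r},\qquad \|\Pi k\|\ge\alpha\|k\|^{-\frac m{r-m}-\delta}.\tag{4}$$
The third inequality is omitted when $m=r$.

Lebesgue-almost every $B$ is generic. Indeed, for a standard Gaussian matrix and $\alpha=1$, the three inequalities fail at $k$ with probabilities $O(\|k\|^{-r-m\delta})$, $O(\|k\|^{-r-1})$ and $O(\|k\|^{-r-(r-m)\delta})$. These are summable, so the Borel–Cantelli lemma applies.

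Our problem is related to several lines of work. The theory of genetic relatedness (Guo et al., 2019) uses exactly observed regressors. Methods for microbial counts impose a logistic-normal law (Xia et al., 2013), exploit low rank (Cao, Zhang and Li, 2020), or correct the logarithm of the counts. The closest model is that of Shi, Zhou and Zhang (2018), whose corrected estimator of the regression coefficients is rate-optimal when the expected counts grow polynomially in $n$. Moment methods for binomial mixtures (Tian, Kong and Valiant, 2017) and polynomial approximation (Wu and Yang, 2016) use the counts alone.

Independent errors have been used for identification since Kotlarski (1967). Gassiat, Le Corff and Lehéricy (2022) identify a multivariate signal under unknown noise with independent components. Here the corresponding signal $Bx$ covers only $m$ of the $r$ latent directions. We know of no published result giving a polynomial rate for $\Phi$ or $R$ at bounded expected counts with a nonparametric abundance distribution, or quantifying the exchange between outcomes and depth.

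### 2.2 Identification

Let $\Delta_D(B)$ be the supremum of $|R-R'|$ over pairs of models that satisfy Conditions 1–3 and give the same law of $(c,y,z)$, where the first model has coefficient matrix $B$.

**Theorem 1.**

(a) *If $2\le m<r$ and $B$ is generic, then $\Delta_D(B)>0$ for every $D$, and*
$$\Delta_D(B)=\exp\{-D^{r/(r-m)+o(1)}\}\qquad(D\to\infty).$$

(b) *If $B$ has rank $r$ and $D\ge2$, then $B$ and the law of $(x,z)$ are identified. Neither genericity nor mutual independence of the errors is needed for this.*

The following heuristic explains the exponent. By (3), the counts reveal the Laplace transform of a reweighted abundance distribution at about $D^r$ integer points. The metabolites reveal it on an $m$-dimensional plane through each point, up to a factor coming from the errors. Accuracy $e^{-\ell}$ requires roughly $\ell^{r-m}$ Taylor coefficients in the remaining directions, so we need $D^r\gtrsim\ell^{r-m}$.

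The unknown error factor leaves the transform undetermined up to a periodic function. Independence of two errors forces the logarithm of this function to solve a wave equation on the torus. For generic $\beta$ and $\gamma$, the only solutions are constants.

### 2.3 Estimation

Conditionally on $z$, the model is described by $\theta(z)=(B,\mu,F)$, where $\mu$ is the law of $x$ and $F$ is the law of $f(z)+\epsilon$. Let $\Theta$ contain all triples such that $B$ and $\mu$ obey Condition 1 and $F=F_1\otimes\dots\otimes F_m$ with $\int|y|\,dF_j\le2A$. Put $t_0=1/(4mA^2)$ and, for $c\in\mathcal C$ and $t\in[-t_0,t_0]^m$, define
$$\mathcal L_\mu(c,w)=\int P(c\mid x)e^{w^\top x}d\mu(x),\qquad \varphi_\theta(c,t)=\widehat F(t)\,\mathcal L_\mu(c,\mathrm iB^\top t).\tag{5}$$
The array $\chi_i(c,t)=I(c_i=c)e^{\mathrm it^\top y_i}$ has conditional mean $\varphi_{\theta(z_i)}$. For estimation we restrict $t$ to a grid of mesh $1/n$ and view such arrays as elements of a real vector space with the maximum norm $\|\cdot\|_\infty$.

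We split the paired sample in half. On the first half, we regress $\chi_i$ on $z_i$ by polynomials of degree $\lceil s\rceil-1$ on cubes with side of order $n^{-1/(2s+q)}$. Let $\widehat\varphi_z$ be the fit rounded to multiples of $1/n$, which makes the choices below measurable. Set
$$\mathcal S_z=\{\theta\in\Theta:\|\varphi_\theta-\widehat\varphi_z\|_\infty\le n^{-1/4}\}.$$
Let $\psi(\theta)$ be an entry of $B$ or of $\mathrm{Cov}_\mu(x)$. Choose a real affine function $\Lambda_z$ that minimizes, to within $1/n$,
$$\sup_{\theta\in\mathcal S_z}|\psi(\theta)-\Lambda(\varphi_\theta)|+n^{-1/2}\|\Lambda\|_* ,\tag{6}$$
where $\|\Lambda\|_*$ is the dual norm of the linear part. Take $\Lambda_z=0$ if $\mathcal S_z$ is empty.

Averaging $\Lambda_{z_i}(\chi_i)$ over the second half, and truncating to $[-A^2,A^2]$, gives the entries of $\widehat B$ and $\widehat\Phi$. We obtain $\widehat R$ from (2), truncated to $[-1,1]$ and set to zero if undefined. Criterion (6) is a localized form of the minimax affine estimators of Donoho and Liu (1991) and Juditsky and Nemirovski (2009).

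Let $\mathcal R_n(B)=\inf_{\widetilde R}\sup\mathbb E|\widetilde R-R|$, where the supremum is over models satisfying Conditions 1–3 with coefficient matrix $B$. The estimator $\widetilde R$ may use both $B$ and the external cohort.

**Theorem 2.** *Let $2\le m\le p-1$, let $B$ be generic, and let $D=(\log n)^{a+o(1)}$ with $0\le a<1$. Then*
$$\mathcal R_n(B)=\begin{cases}n^{-o(1)},&a<1-\dfrac m{p-1},\\[2mm] n^{-1/2+o(1)},&a>1-\dfrac m{p-1}.\end{cases}$$
*The same holds for estimating $\Phi$. In the second case the rate is attained by $\widehat R$ and $\widehat\Phi$, which use neither the true $B$ nor the external cohort.*

The upper bound extends to larger depths by subsampling reads. Because the threshold is below $\log n$ by a power of $\log n$, it also covers the following setting, in which a positive fraction of the counts is zero at every sample size.

**Corollary 1.** *Suppose the depths are Poisson with any fixed positive mean and are independent of $(x,z,\epsilon)$. If $2\le m\le p-1$ and $B$ is generic, the minimax risks for $R$ and $\Phi$ are $n^{-1/2+o(1)}$.*

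### 2.4 Necessity of the assumptions

Knowing the regression coefficients is not enough for these rates. In the next result $B$ is known.

**Theorem 3.** *Suppose $D=o(\log n)$, or the depths are as in Corollary 1. The minimax risk is $n^{-o(1)}$ in each of the following problems.*

(a) *Estimating $\Phi$ with no metabolite or with one metabolite.*

(b) *Estimating $R$ with any $m\ge2$ and linearly independent $\beta,\gamma$, if mutual independence is dropped from Condition 2.*

(c) *Estimating $R$ under Conditions 1–3 with $m=2$, if $\beta^\top\gamma\ne0$ and some $k\in\mathbb Z^r$ satisfies $\gamma^\top k=0\ne\beta^\top k$.*

Part (a) shows that, at these depths, no external cohort of polynomial size can calibrate $\Phi$ at a polynomial rate. Part (c) shows that some exceptional matrices must be excluded from Theorem 2.

## 3 Discussions

Each additional metabolite lowers the exponent of the critical depth by $1/(p-1)$. With the 12 families of Shi, Cheng and Wang (2025), two metabolites give the threshold $(\log n)^{9/11}$. Eleven metabolites with linearly independent effects give identification from two reads. The gain extends beyond co-metabolism, since $\Phi$ is also the input to principal component and network analyses of the microbiome itself.

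These results describe what the data can reveal in principle. The $n^{o(1)}$ factors depend on $B$ and on the smallest relative abundance, and they may be large. We have not implemented (6), and we do not derive a limiting distribution or treat the boundary value of $a$. Genericity excludes exactly sparse effects, and the model excludes structural zeros and overdispersed reads. Practical confidence intervals under the conditions of Theorem 2 remain open.

## Supplementary material

### S1 Three lemmas

For an entire function $G$ on $\mathbb C^d$, write $\|G\|_T=\sup_{\|w\|_\infty\le T}|G(w)|$.

**Lemma 1.** *There is $C_0=C_0(d)\ge1$ such that, for $T\ge1$, $U\ge2T$ and integers $J\ge1$,*
$$\|G\|_T\le(C_0T)^J\sup_{[-1,1]^d}|G|+4(C_0T/U)^J\|G\|_U .$$

*Proof.* Let $G_J$ be the Taylor polynomial of total degree below $J$. Cauchy's inequality gives $|G-G_J|(w)\le2(\|w\|_\infty/U)^J\|G\|_U$ for $\|w\|_\infty\le T$. Expand $G_J$ in products of Chebyshev polynomials. There are at most $J^d$ products, each bounded by $(3T)^J$ on the polydisc, and the coefficients are at most $2^d\sup_{[-1,1]^d}|G_J|$. Hence $\|G_J\|_T\le(C_0T)^J\sup_{[-1,1]^d}|G_J|$. Combining the two bounds proves the lemma. ∎

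In the rest of S1 and in S2, fix a generic matrix $B_*$ and constants $a>1-m/r$ and $\lambda>0$. Assume
$$\ell\to\infty,\qquad \ell^a\le D=o(\ell),\qquad\|B-B_*\|\le e^{-\lambda\ell}.\tag{7}$$
A quantity is *negligible* if it is at most $e^{-\ell+o(\ell)}$ in modulus, uniformly in the parameters under consideration. Multiplication by $e^{O(D)}$ preserves negligibility.

Let $\pi_0>0$ be the smallest taxon proportion possible when $\|x\|\le A$, and put
$$L=\frac{\pi_0D}{8r},\quad\kappa=\frac{2\ell}{L^2},\quad\sigma=\frac{6\ell}L,\quad h=\frac1{48\sigma},\quad T=h^{-(r-m)/m-2\delta}.$$
Then $\sigma,T\to\infty$, $\sigma+\kappa=o(\ell)$ and $1/\kappa=o(D)$. The inequality $a>1-m/r$ is equivalent to $(1-a)(r-m)/m<a$. We can therefore fix $\delta>0$ so small that
$$T\log\ell=o(D).\tag{8}$$

**Lemma 2.** *For large $\ell$ and all $u\in\mathbb R^r$ and $\tau\in\mathbb R^m$, there are $v\in\mathbb Z^r$ and $t\in\mathbb R^m$ with $\|v+B^\top t-u\|\le h$ and $\|t-\tau\|_1\le T/8$.*

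*Proof.* Put $b=T/(8m)$ and $\Sigma=h^2I+b^2B^\top B$. Every nonzero integer vector $k$ satisfies $k^\top\Sigma k\ge r^2$. This is immediate if $\|k\|\ge r/h$. Otherwise (4) and (7) give $b\|Bk\|\ge\alpha h^{-\delta}\ge r$.

By the transference theorem of Banaszczyk (1993), the covering radius of a lattice in $\mathbb R^r$, multiplied by the length of the shortest nonzero dual vector, is at most $r/2$. So $\Sigma^{-1/2}\mathbb Z^r$ has covering radius at most $1$. Hence $u-B^\top\tau-v=\Sigma g$ for some $v\in\mathbb Z^r$ and some $g$ with $\|hg\|^2+\|bBg\|^2\le1$. Take $t=\tau+b^2Bg$. ∎

The next lemma recovers an entire function from short segments through the lattice points. Its absorption step follows the sampling argument of Beurling (1966). See also Masser (1978) for interpolation in several variables.

**Lemma 3.** *Fix $K\ge1$. Let $W$ be entire on $\mathbb C^r\times\mathbb C^m$, and let $G_0,\dots,G_m$ be entire with $|G_j(u)|\le Ke^{K\|\Re u\|}$. Suppose that*
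$$\Big|W(u,t)-G_0(u)-\sum_{j=1}^m\frac{t_j}TG_j(u)\Big|\le\rho\, e^{K\|\Re u\|}\qquad(u\in\mathbb C^r,\ \|t\|_\infty\le D).$$
*Suppose also that $W(v+\mathrm iB^\top t,\mathrm it)$ is negligible for all $t\in[-t_0,t_0]^m$ and all $v\in\mathbb Z^r$ with $\|v\|\le2L$. Then*
$$S:=\max_j\sup_{u\in\mathbb R^r}|G_j(u)|e^{-\kappa\|u\|^2}\le\rho\, e^{o(D)}+e^{-\ell+o(\ell)}.$$
*If $\rho$ is negligible, each $G_j$ is negligible on bounded subsets of $\mathbb C^r$.*

*Proof.* Put $\Psi_j(u)=G_j(u)e^{-\kappa u^\top u}$, $S_1=S+e^{-2\ell}$ and $\rho_1=\rho e^{K^2/(4\kappa)}=\rho e^{o(D)}$. For $\|\Im u\|\le L$ we have $|\Psi_j(u)|\le Ke^{o(D)+2\ell}\le S_1e^{6\ell}$. The three-lines theorem, applied along real directions, gives
$$|\Psi_j(u)|\le S_1e^{\sigma\|\Im u\|}\qquad(\|\Im u\|\le L).\tag{9}$$
By Cauchy's inequality with radius $1/\sigma$, each $\Psi_j$ is $3\sigma S_1$-Lipschitz on $\mathbb R^r$. It thus changes by at most $S_1/16$ over a distance $h$.

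Fix $v\in\mathbb Z^r$ with $\|v\|\le2L$. Write $u_t=v+B^\top t$ and $\omega(t)=W(u_t,t)e^{-\kappa u_t^\top u_t}$. The function $\omega$ is negligible on $\mathrm i[-t_0,t_0]^m$. For complex $t$ with $\|t\|_\infty\le4C_0T$, we have $\|\Im u_t\|\le CT\le L$. So (9) and the remainder bound give $|\omega(t)|\le(S_1+\rho_1)e^{C\sigma T}$ there.

Apply Lemma 1 to $w\mapsto\omega(\mathrm it_0w)$, with radii $2T/t_0$ and $4C_0T/t_0$ and with $J$ a large constant multiple of $\sigma T$. By (8), $J\log T=o(\ell)$. Hence
$$|\omega(t)|\le(S_1+\rho_1)/8+e^{-\ell+o(\ell)}\qquad(\|t\|_\infty\le2T).\tag{10}$$

Let $\Psi(u,t)=\Psi_0(u)+\sum_jt_j\Psi_j(u)/T$. For real $u$ with $\|u\|\le L$ and for $\tau\in\{0,Te_1,\dots,Te_m\}$, take $(v,t)$ from Lemma 2. Then $\|v\|\le2L$ and $\|t\|_\infty\le2T$. Passing from $\Psi(u,\tau)$ to $\Psi(u_t,\tau)$, then to $\Psi(u_t,t)$, and then to $\omega(t)$ costs at most $S_1/8$, $S_1/8$ and $\rho_1$. By (10),
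$$|\Psi(u,\tau)|\le3S_1/8+2\rho_1+e^{-\ell+o(\ell)}.$$
For real $u$ with $\|u\|\ge L$ we have $|\Psi_j(u)|\le Ke^{-\ell}$, because $\kappa L\to\infty$. Since $\Psi_0=\Psi(\cdot,0)$ and $\Psi_j=\Psi(\cdot,Te_j)-\Psi(\cdot,0)$, it follows that
$$S\le3S_1/4+4\rho_1+e^{-\ell+o(\ell)}.$$
This proves the first claim. The second follows from (9). ∎

### S2 Stability

Define
$$d(\theta,\theta')=\|B-B'\|+\max_{c\in\mathcal C}\ \sup_{w\in\mathbb C^r,\ \|w\|\le1}|\mathcal L_\mu(c,w)-\mathcal L_{\mu'}(c,w)|.$$
Summing over $c$ and applying Cauchy's inequality shows that the first two moments of $\mu$ and $\mu'$ differ by at most $CD^rd(\theta,\theta')$.

**Proposition 1.** *Assume (7). If $\theta,\theta'\in\Theta$ and $|\varphi_\theta-\varphi_{\theta'}|\le e^{-\ell}$ on $\mathcal C\times[-t_0,t_0]^m$, then $d(\theta,\theta')$ is negligible.*

*Proof.* Put $H=B'-B$, $P_c=\mathcal L_\mu(c,0)$, $\bar x_c=\mathbb E_\theta(x\mid c)$ and $V=\mathrm{Cov}_\mu(x)$, with primes for $\theta'$. We have $P_c,P'_c\ge e^{-CD}$, and $P_c-P'_c$ is negligible. On the cube, $|\widehat F(t)|\ge1/2$ and $|t^\top Bx|\le1/4$. Cancelling the error laws in (5) gives, for $c,\tilde c\in\mathcal C$,
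$$\big|\mathcal L_\mu(c,\mathrm iB^\top t)\mathcal L_{\mu'}(\tilde c,\mathrm iB'^\top t)-\mathcal L_\mu(\tilde c,\mathrm iB^\top t)\mathcal L_{\mu'}(c,\mathrm iB'^\top t)\big|\le8e^{-\ell}.\tag{11}$$

*Step 1: a crude bound on $H$.* If a taxon has proportion $\pi_j$, then $(1-\pi_j)^k$ is the probability that $k$ given reads miss it. Truncate the series $\log\pi_j=-\sum_k(1-\pi_j)^k/k$ at $D/2$, estimate it from each half of the reads, and average over orderings of the reads. This gives statistics $X_1(c),X_2(c)$ of size $O(D)$ with
$$\mathbb E(X_1\mid x)=x+O(e^{-\alpha D}),\qquad\mathbb E(X_2\mid x)=xx^\top+O(e^{-\alpha D}).$$
Hence $V-V'=O(e^{-\alpha D})$ and $\mathrm{Cov}_\theta(x,X_1)=V+O(e^{-\alpha D})$, and likewise under $\theta'$.

The function inside the modulus in (11) has bounded second derivatives in $t$, so its gradient at zero is $O(e^{-\ell/2})$. Multiply this gradient by $X_1(c)^\top$ and sum over $c$ and $\tilde c$. The result is
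$$B\,\mathrm{Cov}_\theta(x,X_1)-B'\mathrm{Cov}_{\theta'}(x,X_1)=O(e^{-\alpha D}).$$
Therefore $\|H\|=O(e^{-\alpha D})$.

*Step 2: $H$ is negligible.* Call $c$ *interior* if all $p$ counts are at least $\pi_0D/2$. By Hoeffding's inequality, the other counts have total probability $O(e^{-\alpha D})$. Fix an interior $c_0$, and put $M(u)=\mathcal L_\mu(c_0,u)/P_{c_0}$ and $M'(u)=\mathcal L_{\mu'}(c_0,u)/P'_{c_0}$. These are Laplace transforms of probability laws on $\{\|x\|\le A\}$. If $v\in\mathbb Z^r$ and $\|v\|\le4L$, then $c_0+v\in\mathcal C$, and (3) gives
$$\mathcal L_\mu(c_0+v,w)=\binom D{c_0+v}\binom D{c_0}^{-1}P_{c_0}M(v+w).\tag{12}$$

Fix $l\le r$ and define
$$W(u,t)=M(u)M'(u+e_l+H^\top t)-M(u+e_l)M'(u+H^\top t).$$
By (11) and (12), $W$ is negligible at the points required in Lemma 3. Take $G_0=W(\cdot,0)$ and $G_j=T\partial_{t_j}W(\cdot,0)$. Since $D\|H\|\to0$, the other hypotheses hold with $\rho=CD^2\|H\|^2$. Thus
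$$\max_j|G_j(0)|\le\eta:=\|H\|^2e^{o(D)}+e^{-\ell+o(\ell)}.$$
Direct differentiation gives
$$\nabla_tW(0,0)=M'(e_l)\,H(\bar x'_{c_0+e_l}-\bar x'_{c_0})+G_0(0)H\bar x'_{c_0}.$$
As $M'(e_l)\ge e^{-A}$, we get $\|H(\bar x'_{c_0+e_l}-\bar x'_{c_0})\|\le C\eta$.

Every interior $c$ is joined to the coordinatewise smallest interior point $c_*$ by at most $D$ unit steps through interior points. So $\|H(\bar x'_c-\bar x'_{c_*})\|\le CD\eta$ for interior $c$. Now
$$H\,\mathrm{Cov}_{\theta'}(x,X_1)=\sum_cP'_c\,H(\bar x'_c-\bar x'_{c_*})\{X_1(c)-\mathbb E_{\theta'}X_1\}^\top$$
has norm at most $CD^2\eta+CDe^{-\alpha D}\|H\|$. Since $V'\succeq A^{-1}I$, this gives $\|H\|\le CD^2\eta$. By Step 1 the quadratic term in $\eta$ can be absorbed, so $H$ is negligible. By Lemma 3, $G_0$ is then negligible on bounded complex sets.

*Step 3: two equations for $Q=\log(M/M')$.* On the tube $\|\Im u\|\le1/A$ we have $\Re M(u)\ge\cos(1)\,M(\Re u)>0$, and likewise for $M'$. So $\log M$ and $\log M'$ are holomorphic there, and their derivatives of each positive order are uniformly bounded. We have
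$$G_0(u)=M(u)M'(u+e_l)\{1-e^{Q(u+e_l)-Q(u)}\}.$$
Hence:

(I) For each $l$, the function $Q(\cdot+e_l)-Q$ and its first two derivatives are negligible on bounded real sets.

We now use the independence of the errors. For $c\in\mathcal C$ and $t$ in the cube, let
$$g(t)=\log\{\mathcal L_\mu(c,\mathrm iB^\top t)/\mathcal L_{\mu'}(c,\mathrm iB'^\top t)\}.$$
By (5), $g(t)$ differs negligibly from the additive function $\sum_j\log\{\widehat F'_j(t_j)/\widehat F_j(t_j)\}$. Therefore
$$g(t_1,t_2,\dots)-g(0,t_2,\dots)-g(t_1,0,\dots)+g(0,0,\dots)$$
is negligible. Its derivatives of each order are uniformly bounded. The interpolation inequality $\|\cdot\|_{C^2}\le C_j\|\cdot\|_{C^0}^{1-2/j}\|\cdot\|_{C^j}^{2/j}$, with $j$ arbitrarily large, shows that $\partial_1\partial_2g$ is negligible.

By (12), and because $H$ is negligible, $\beta^\top\nabla^2Q\,\gamma$ is negligible at all points $v+\mathrm iB^\top t$ of Lemma 3. The function $M^2M'^2\,\beta^\top\nabla^2Q\,\gamma$ extends to an entire function bounded by $Ce^{4A\|\Re u\|}$, and it is negligible at the same points. Apply Lemma 3 with both $W$ and $G_0$ equal to this function, the other $G_j$ equal to zero, and $\rho=0$. We obtain:

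(II) The function $\beta^\top\nabla^2Q\,\gamma$ is negligible on bounded real sets.

*Step 4: $Q$ is negligible.* We use a small-divisor argument of the kind in Greenfield and Wallach (1972). Choose a smooth compactly supported $\zeta$ with $\sum_{v\in\mathbb Z^r}\zeta(u+v)=1$, and set $\widetilde Q(u)=\sum_v\zeta(u+v)Q(u+v)$. This function is periodic and has bounded derivatives of each order. By (I), $\widetilde Q-Q$ is negligible in $C^2([0,1]^r)$. By (II), the Fourier coefficients of $\widetilde Q$ satisfy
$$|\beta^\top k|\,|\gamma^\top k|\,|q_k|\le e^{-\ell+o(\ell)}.$$
They also satisfy $|q_k|\le C_j\|k\|^{-j}$ for every $j$.

Fix $0<\delta_1<\lambda/(r+1)$. By (4) and (7), both $|\beta^\top k|$ and $|\gamma^\top k|$ are at least $\alpha\|k\|^{-r}$ for $0<\|k\|\le e^{\delta_1\ell}$. Use the first bound on $q_k$ in this range, and the second with large $j$ outside it. This gives
$$\sum_{k\ne0}|q_k|\le e^{-\ell+3r\delta_1\ell+o(\ell)}.$$
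Since $\delta_1$ is arbitrary and $Q(0)=0$, both $Q$ and $M-M'$ are negligible on $[0,1]^r$.

*Step 5: all counts.* Let $\mathcal M(u)=\int e^{u^\top x}Z(x)^{-D}d(\mu-\mu')$, so that $|\mathcal M(u)|\le2e^{A\|u\|}$. By Step 4, $\mathcal M$ is negligible on $c_0+[0,1]^r$ for each interior $c_0$. These sets cover a cube with side of order $D$.

Rescale that cube to $[-1,1]^r$. Apply Lemma 1 with a constant inner radius, $U=(\ell/D)^{1/2}$ and $J=\lceil2\ell/\log U\rceil=o(\ell)$. The first term is negligible, and the second is at most $8(C/U)^Je^{CDU}\le e^{-\ell}$. So $\mathcal M$ is negligible for complex $u$ with $\|u\|\le2D$. Finally,
$$\mathcal L_\mu(c,w)-\mathcal L_{\mu'}(c,w)=\binom Dc\mathcal M(c+w).\qquad∎$$

### S3 Proof of Theorem 1

*Upper bound in (a).* Apply Proposition 1 at each $z$ with $\ell=D^{1/a}$, and let $a$ decrease to $1-m/r$.

*Lower bound in (a).* In this and all later lower bounds, $f=0$ and $z$ is uniform and independent of everything else. Write $x=(u,v)$ in orthonormal coordinates for the row space and the kernel of $B$. Let $v$ be uniform on $[-1,1]^{r-m}$, and define
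$$\bar P_c(u)=\mathbb E_vP(c\mid u,v),\qquad\Gamma_{c\tilde c}(u)=\mathbb E_v\{P(c\mid u,v)P(\tilde c\mid u,v)\}.$$
We claim that, for $\|u\|_\infty\le2$, the smallest eigenvalue of $\Gamma(u)$ is at least $\lambda_D=\exp\{-D^{r/(r-m)+o(1)}\}$.

Up to factors $e^{O(D)}$, it suffices to bound from below the $L^2$ norm of $G(v)=\sum_cb_ce^{(\Pi c)^\top v}$ when $\sum_c|b_c|=1$. By (4), the frequencies $\Pi c$ are separated by $g_D=D^{-m/(r-m)-o(1)}$. Choose $c_0$ with $|b_{c_0}|\ge(D+1)^{-r}$. If $\xi$ is centered Gaussian with covariance $(\log D/g_D)^2I$, then
$$\mathbb E\{G(\mathrm i\xi)e^{-\mathrm i(\Pi c_0)^\top\xi}\}=b_{c_0}+O(e^{-(\log D)^2/2}).$$
Since $|G(\mathrm i\xi)|\le1$, it follows that $\|G\|_{T_1}\ge(D+1)^{-r}/2$ for $T_1=(\log D)^2/g_D$.

Apply Lemma 1 with $U=2C_0T_1$ and $J$ a large multiple of $DT_1$, using $\|G\|_U\le e^{CDU}$. This gives
$$\sup_{[-1,1]^{r-m}}|G|\ge\exp(-CDT_1\log T_1)=\exp\{-D^{r/(r-m)+o(1)}\}.$$
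The gradient of $G$ is at most $e^{CD}$ on the cube, so its $L^2$ norm obeys a bound of the same form. The claim follows.

Put $\tau=\lambda_D/D^2$, and choose $g$ in the row space with $Bg=e_1$. Let $u$ be uniform on $[-1,1]^m$, $\zeta$ a random sign and $\epsilon$ standard Gaussian, all independent.

- In model 0, take $x=(u,v)$ with $v$ uniform, and use the error $\epsilon+\zeta\tau e_1$.
- In model 1, take $x=(u',v)$ with $u'=u+\zeta\tau g$, and use the error $\epsilon$. Given $(u,\zeta)$, let $v$ have density $1+\sum_cb_cP(c\mid u',v)$ relative to the uniform law, where $b=\Gamma(u')^{-1}\{\bar P(u)-\bar P(u')\}$.

We have $\|b\|\le CD\tau/\lambda_D=O(1/D)$, so this density is positive. The resulting count probabilities are $\bar P(u')+\Gamma(u')b=\bar P(u)$, which also shows that it integrates to one.

In both models, given $(u,\zeta,\epsilon)$, the metabolites take the same value and the counts have law $\bar P(u)$. The observed laws are therefore identical. Both models satisfy Conditions 1–3 for large $D$. Their matrices $B\Phi B^\top$ are $BB^\top/3$ and $BB^\top/3+\tau^2e_1e_1^\top$. Since $\beta^\top\gamma\ne0$, their microbial correlations differ by at least $\alpha\tau^2$. Subsampling reads extends non-identification to all smaller $D$.

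*Part (b).* Subsample to $D=2$, condition on $z$, and suppose that $\theta$ and $\theta'$ give the same observed law. Define
$$K(u)=\log\int e^{u^\top x}Z(x)^{-2}d\mu,\qquad g_j(u)=K(u+e_j)-K(u),$$
and define $K'$ and $g'_j$ from $\mu'$. The left side of (11) vanishes. By analytic continuation, for all real $t$ and all $j,l\le r$,
$$g_j(B^\top t)=g'_j(B'^\top t),\qquad g_j(B^\top t+e_l)=g'_j(B'^\top t+e_l).\tag{13}$$

The functions $g_j$ have no common period $w\ne0$. If they did, $K(u+w)-K(u)$ would be $\mathbb Z^r$-periodic and would attain its maximum. But strict convexity of $K$ makes it strictly increasing along $w$.

The map $B^\top$ is onto, so the first identity in (13) now gives $\ker B'^\top\subseteq\ker B^\top$. Hence $B'$ has rank $r$. If $B'^\top\tau=e_l$, the two identities show that $B^\top\tau-e_l$ is a common period, so $B^\top\tau=e_l$. Therefore $B=B'$.

By (13), $K-K'$ is then periodic. It vanishes at zero because $e^{K(0)}$ is the probability of $c=0$. Thus $(e^{x_1},\dots,e^{x_r})$ has the same moments under $Z^{-2}\mu$ and $Z^{-2}\mu'$. These measures have compact support, so $\mu=\mu'$. ∎

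### S4 Upper bounds in Theorem 2 and Corollary 1

We apply Proposition 1 with $\ell$ of order $\log n$ and an exponent strictly between $1-m/r$ and $a$. The functions $\varphi_\theta$ are uniformly Lipschitz in $t$, so their norms on the grid and on the cube differ by $O(1/n)$.

By Condition 3, each coordinate of $z\mapsto\varphi_{\theta(z)}$ has bounded Hölder-$s$ norm. There are polynomially many coordinates and cells, and the responses are bounded. Bernstein's inequality for the design matrices and Hoeffding's inequality for the responses give
$$\sup_z\|\widehat\varphi_z-\varphi_{\theta(z)}\|_\infty\le Cn^{-s/(2s+q)}\sqrt{\log n}=o(n^{-1/4})$$
with probability $1-O(1/n)$. We work on this event and fix $z$. Then $\theta(z)\in\mathcal S_z$.

By Proposition 1, every $\theta\in\mathcal S_z$ has $d(\theta(z),\theta)\le n^{-1/4+o(1)}$. Each $\widehat F_j$ is equally close to its true value, because
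$$\widehat F(t)=\sum_c\varphi_\theta(c,t)\Big/\sum_c\mathcal L_\mu(c,\mathrm iB^\top t)$$
and the denominator has modulus at least $1/2$.

Form convex combinations of elements of $\mathcal S_z$ componentwise in $(B,\mu,F_1,\dots,F_m)$. They lie in $\Theta$ and obey the same bounds. Expand (5) and the covariance about $\theta(z)$, using Cauchy's inequality for derivatives in $w$. On this convex hull, $\varphi_\theta$ and $\psi(\theta)$ are affine up to products of two differences, that is, up to $n^{-1/2+o(1)}$.

Let $\mathcal K$ be the convex hull of $\{(\varphi_\theta,\psi(\theta)):\theta\in\mathcal S_z\}$. Take $(\varphi,\psi)\in\mathcal K-\mathcal K$ with $\|\varphi\|_\infty\le n^{-1/2}$. The two corresponding convex combinations $\bar\theta,\bar\theta'$ satisfy $\|\varphi_{\bar\theta}-\varphi_{\bar\theta'}\|_\infty\le n^{-1/2+o(1)}$. Proposition 1 applies again, with $\lambda=1/3$, and gives $|\psi|\le\omega_n=n^{-1/2+o(1)}$ uniformly in $z$.

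The set $\mathcal K-\mathcal K$ is convex and symmetric. By scaling, it is disjoint from the open convex set $\{\psi>\omega_n(1+\sqrt n\|\varphi\|_\infty)\}$. A separating hyperplane yields a linear functional $\Lambda_0$ with
$$\|\Lambda_0\|_*\le\sqrt n\,\omega_n,\qquad|\psi-\Lambda_0(\varphi)|\le\omega_n\ \text{ on }\mathcal K-\mathcal K.$$
The affine function $\varphi\mapsto\psi(\theta(z))+\Lambda_0(\varphi-\varphi_{\theta(z)})$ makes (6) at most $2\omega_n$.

Consequently, given the first half of the sample, the variables $\Lambda_{z_i}(\chi_i)$ are independent and bounded by $n^{o(1)}$. Their mean is within $2\omega_n+1/n$ of $\mathbb E\psi(\theta(z))$, which is the required entry of $B$ or $\Phi$. Their average has error $n^{-1/2+o(1)}$ in $L^2$. Since (2) is locally Lipschitz and the estimators are bounded, the upper bound in Theorem 2 follows.

For Corollary 1, fix $a\in(1-m/r,1)$ and put $D=\lceil(\log n)^a\rceil$. A subject has at least $D$ reads with probability at least $e^{-CD\log D}=n^{-o(1)}$. With probability $1-O(1/n)$ there are thus $n^{1-o(1)}$ such subjects. Subsample their reads to $D$ and apply the bound just proved. ∎

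### S5 Proof of Theorem 3 and the remaining lower bounds

If $a<1-m/r$, the two models of S3 have identical observed laws and targets separated by $\exp\{-D^{r/(r-m)+o(1)}\}=n^{-o(1)}$. This proves the first case of Theorem 2.

The other bounds rest on the invariance of (3) under the imaginary shift $x\mapsto x+2\pi\mathrm ik$, $k\in\mathbb Z^r$. We imitate this shift with probability laws. Periodic factors of this kind also underlie the moment indeterminacy of the lognormal law (Heyde, 1963).

Put $\ell=(m+2)\log(n+N)$ and let $D=o(\ell)$. This covers Poisson depths, because with probability tending to one none exceeds $2\log(n+N)/\log\log(n+N)$.

*The abundance laws.* Fix a nonzero $k\in\mathbb Z^r$. Let $\rho$ be the density of a uniform vector on $[-1,1]^r$ plus an independent $N(0,I/\ell)$ vector. Put $J=\lceil\ell/\sqrt{\log(\ell/D)}\rceil=o(\ell)$, and let $Q_J$ be the Taylor polynomial of degree $J$ of $\cos(2\pi w)-1$. For $|w|\le CD$, its error is at most $(CD/J)^J\le e^{-3\ell}$. Define
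$$g=Z^D\,Q_J(k^\top\nabla)\,(Z^{-D}\rho).$$

For complex $\zeta$ with $|\zeta|\le J/\ell$, replacing $x$ by $x+\zeta k$ multiplies $|Z^{-D}\rho|$ by at most $e^{CJ(1+\|x\|)}$. Cauchy's inequality then gives
$$|g(x)|\le(C\ell/J)^Je^{CJ\|x\|}\rho(x).$$
On $\Omega=[-3,3]^r$ we thus have $\eta|g|\le\rho/2$ for some $\eta=n^{-o(1)}$ tending to zero. For bounded $w$, the integral of $|e^{w^\top x}|(\rho+|g|)$ outside $\Omega$ is $O(e^{-\ell})$.

Since $Q_J$ is even, integration by parts gives
$$\int P(c\mid x)e^{w^\top x}g\,dx=Q_J\big(k^\top(c+w)\big)\int P(c\mid x)e^{w^\top x}\rho\,dx.$$
Let $\mu_0$ and $\mu_1$ be the normalized restrictions of $\rho$ and $\rho+\eta g$ to $\Omega$. Because $k^\top c$ is an integer, for bounded complex $w$,
$$\mathcal L_{\mu_1}(c,w)=\big[1+\eta\{\cos(2\pi k^\top w)-1\}\big]\mathcal L_{\mu_0}(c,w)+O(e^{-\ell}).\tag{14}$$
Summing over $c$ and differentiating at zero yields
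$$\Phi_1=\Phi_0-4\pi^2\eta\,kk^\top+O(D^re^{-\ell}),\qquad\Phi_0=\{1/3+o(1)\}I.\tag{15}$$

*The error laws.* Let $F^{(1)}$ be the product of $m$ densities proportional to $\mathrm{sinc}^4(y_j-1)+\mathrm{sinc}^4(y_j+1)$, where $\mathrm{sinc}\,y=\sin(y)/y$. Each factor is entire, has mean zero and variance $7/4$, and is comparable to $(1+|y_j|)^{-4}$ on the real line. Its characteristic function vanishes outside $[-4,4]$.

We have $|F^{(1)}(y+2\pi\mathrm iBk)|\le CF^{(1)}(y)$. For large $n$,
$$F^{(0)}(y)=(1-\eta)F^{(1)}(y)+\eta\,\Re F^{(1)}(y+2\pi\mathrm iBk)$$
is therefore nonnegative. By a contour shift, it is a centered probability density with characteristic function
$$\widehat F^{(1)}(t)\big[1+\eta\{\cosh(2\pi t^\top Bk)-1\}\big].$$
It is a product density whenever $Bk$ has at most one nonzero entry.

*Indistinguishability.* By (14), the transforms (5) of $(B,\mu_0,F^{(0)})$ and $(B,\mu_1,F^{(1)})$ differ by $O(e^{-\ell})$ for all $t\in\mathbb R^m$, and both vanish outside $[-4,4]^m$. By Fourier inversion, the joint densities of $(c,y)$ differ uniformly by $O(e^{-\ell})$.

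Split the range of $y$ at $\|y\|=e^{\ell/(m+2)}$ and use Chebyshev's inequality for the tail. The total variation distance per subject is $O(D^re^{-2\ell/(m+2)})=o\{1/(n+N)\}$. By Le Cam's two-point inequality, the minimax risk is at least a constant multiple of the separation of the targets.

*Conclusion of Theorem 3.* Part (a) follows from (15). For the microbial correlation, put $\bar\beta=\beta/\|\beta\|$ and $\bar\gamma=\gamma/\|\gamma\|$. The derivative of $R$ at $\Phi=I$ in the direction $kk^\top$ is
$$(\bar\beta^\top k)(\bar\gamma^\top k)-\tfrac12(\bar\beta^\top\bar\gamma)\{(\bar\beta^\top k)^2+(\bar\gamma^\top k)^2\}.\tag{16}$$
When (16) is nonzero, the two values of $R$ differ by at least $\alpha\eta$. In (b), expression (16) is a nonzero quadratic form, so it is nonzero at some integer $k$. In (c), it is nonzero at the given $k$, and $F^{(0)}$ is a product density. This proves Theorem 3.

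*The lower bound $n^{-1/2-o(1)}$.* Choose $k$ with (16) nonzero, replace $\eta$ by $\eta/\sqrt n$, and use $F^{(1)}$ in both models. Both then satisfy Conditions 1–3.

The chi-squared divergence of $\mu_1$ from $\mu_0$ is at most $\{1+o(1)\}/(4n)$. The laws of the paired samples are thus within total variation distance $1/2$, even if $x$ is observed. By (14) with $w=0$, the laws of the external samples are within $o(1)$. By (15) and (16), both targets are separated by $n^{-1/2-o(1)}$. Le Cam's inequality completes the proofs of Theorem 2 and Corollary 1. ∎
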